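# TURNPIKE THRESHOLDS FOR CUTTING STOCK PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Shapiro's turnpike theorems say that an activity used often enough by the linear programming optimum is also used by an integer optimum. We ask how often is enough in the one-dimensional cutting stock problem, with all patterns admitted and the number of rolls as objective. For two piece lengths, once is enough. For three lengths, no number independent of the instance is enough: the unique linear programming optimum can use each of its patterns arbitrarily often while the unique integer optimum uses none of them. With at most $m$ integer lengths and roll length at most $L$, where $3\le m\le L$ and $L\ge1561$, the worst-case threshold in both turnpike theorems is $(2L/m)^{\Theta(m)}$. In terms of the roll length alone it is $2^{\Theta(L)}$. The lower bounds hold at bases that are primal and dual nondegenerate.

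## INTRODUCTION

Shapiro [1] proved that every integer program has turnpike thresholds, and ended by proposing that the underlying group theory be combined with column generation. We determine how small the thresholds can be made in the standard application of column generation, the cutting stock model of Gilmore and Gomory [2].

An *instance* consists of an integer roll length $L$ and distinct positive integer lengths $w_1,\dots,w_m\le L$. A *pattern* is a nonzero vector $a\in\mathbb N^m$ with $wa\le L$, where $\mathbb N=\{0,1,\dots\}$. Its *waste* is $L-wa$. For a demand vector $b\in\mathbb N^m$ the problem is

$$F(b)=\min\Big\{\sum_a x_a:\ \sum_a x_a\,a=b,\ \ x_a\in\mathbb N\Big\},\tag{1}$$

with one variable for every pattern. A feasible solution is called a *plan*. Deleting pieces from a plan gives a plan for the smaller demand, so $F$ is nondecreasing.

Let $B=(p_1,\dots,p_m)$ be a nonsingular matrix of patterns, and put $\pi=(1,\dots,1)B^{-1}$. The *reduced cost* of a pattern $a$ is $1-\pi a$. The basis is *optimal* if no reduced cost is negative, and *strictly optimal* if every nonbasic pattern has positive reduced cost. Write

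$$\bar b=B^{-1}b,\qquad K_B=\{b\in\mathbb Z^m:\bar b\ge0\}.$$

If $B$ is optimal and $b\in K_B$, then $\bar b$ solves the linear programming (LP) relaxation of (1). If $B$ is strictly optimal, it is the only LP optimum.

The turnpike theorems concern the equation

$$F(b)=1+F(b-p_i),\tag{2}$$

which holds exactly when some optimal plan for $b$ uses $p_i$. For an optimal basis we define two thresholds.

- $t^*(B)$ is the least positive integer $t$ such that (2) holds for every $i$ whenever $b\in K_B$ and all components of $\bar b$ are at least $t$.
- $t^{**}(B)$ is the least positive integer $t$ such that, for every $i$, (2) holds whenever $b\in K_B$ and $\bar b_i\ge t$.

The first is finite by Turnpike Theorem 1 of [1], which rests on Gomory's work [3]. The second is finite by Turnpike Theorem 2 of [1]. Clearly $t^*\le t^{**}$. Let $\tau^*(m,L)$ and $\tau^{**}(m,L)$ be their maxima over all optimal bases of all instances with at most $m$ lengths and roll length at most $L$.

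Our upper bound comes from Theorem 1 of [4], stated here for equality constraints.

**LEMMA 1** (Cook, Gerards, Schrijver and Tardos): *Let $A$ be an integer matrix with $n$ columns whose subdeterminants have absolute value at most $\Delta\ge1$. Suppose $\min\{cx:Ax=b,\ x\ge0\}$ has an optimal solution and a feasible integer solution. Then every LP optimum is within $n\Delta$, in each component, of some integer optimum.*

The case $m\le2$ is settled by the known integer round-up property (see Marcotte [5]). The convex hull $Q$ of the origin and the patterns is then a lattice segment or polygon, so it has a unimodular triangulation. Every integer point of $kQ$ is therefore a sum of $k$ integer points of $Q$. Hence $F(b)=\lceil\pi b\rceil$ on $K_B$, and both thresholds equal $1$.

Two earlier lower bounds are closest to ours. Jansen and Klein [6] show that the number of rolls that must be cut by patterns other than vertices of $Q$ can be doubly exponential in $m$, and is never more than that. For fixed $m$ their quantity is thus bounded. Berndt, Jansen and Lassota [7] obtain distances $\|A\|_\infty^{\Theta(m)}$ between LP and integer optima for pattern matrices $A$. They do so by replacing the objective with one that charges only for unwanted patterns, and they note that any better bound for (1) would have to exploit its actual objective. In the examples below every pattern costs one roll, so the unwanted patterns have to be controlled by the lengths alone.

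## TURNPIKE THRESHOLDS

We begin with the first case not covered by integer round-up.

**THEOREM 1:** *For every integer $T\ge1$ there are an instance with three lengths and $L\le1561\,T^3$, a strictly optimal basis $B$, and a demand $b$ such that*

*(i) every component of $\bar b$ exceeds $T$;*

*(ii) the optimal plan for $b$ is unique and uses no column of $B$.*

**Proof:** Put $k=3T+4$. The numbers $(A_1,A_2,A_3)=(k,\,2k-1,\,2k+1)$ are pairwise coprime. Let $M$ be their product and let $w_i=M/A_i$. Then $w_2+w_3=w_1+1=4k^2$. Take

$$L=M+w_1+1=108T^3+468T^2+669T+316\le1561\,T^3.$$

Let $x$ be a pattern with waste $\omega\le k-1$, and put

$$u=(x_1-\omega,\ x_2+\omega-1,\ x_3+\omega-1).$$

Then $wu=M$. Reduction modulo $A_i$ gives $u_i=A_iz_i$ with integers $z_i$ that sum to $1$. Since $u_i>-A_i$, every $z_i$ is nonnegative, so $z$ is a unit vector. One of $u_2,u_3$ is therefore zero, which forces $\omega\le1$. Thus there are exactly six patterns with waste at most $k-1$:

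$$\begin{array}{llll}
\omega=0:& p_1=(k,1,1),& p_2=(0,2k,1),& p_3=(0,1,2k+2),\\
\omega=1:& a_1=(k+1,0,0),& a_2=(1,2k-1,0),& a_3=(1,0,2k+1).
\end{array}$$

The matrix $B=(p_1,p_2,p_3)$ has determinant $L$, and it is strictly optimal with $\pi=w/L$.

Let $b=(T+1)(a_1+a_2+a_3)$. This expression is a plan with $k-1$ rolls and total waste $k-1<L$, so it is optimal. Every optimal plan has the same number of rolls and the same total waste. It can therefore use only the six patterns above, and each of its rolls must have waste $1$. The $a_i$ are linearly independent, and (ii) follows.

Finally, with $\nu=\pi b<k-1$,

$$\bar b=\Big(T+1+\frac{k-1}{k},\ \ T+1-\frac{\nu}{2k-1},\ \ T+1-\frac{\nu}{2k+1}\Big),$$

which gives (i). ∎

For $T=1$ the instance is $w=(195,105,91)$, $L=1561$, $b=(20,26,30)$.

With more lengths the thresholds grow much faster. The next theorem is our main result.

**THEOREM 2:** *There is an absolute constant $c>0$ such that, for all integers $3\le m\le L$ with $L\ge1561$,*

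$$(2L/m)^{cm}\ \le\ \tau^*(m,L)\ \le\ \tau^{**}(m,L)\ \le\ (2L/m)^{4m}.$$

*The lower bound is witnessed by a strictly optimal basis and a demand $b$ with $\bar b>0$ whose optimal plan is unique.*

Taking $m=L$ shows that the worst threshold for roll length at most $L$ lies between $2^{cL}$ and $2^{4L}$. This is the most demanding case, because an example must use a positive fraction of all the integers up to $L$ as lengths, and unintended patterns are then plentiful. We shall divide the lengths into a bounded number of clusters. A small auxiliary instance decides which clusters can share a nearly full roll. Concave prices within the clusters then make the unintended patterns too expensive.

The proof takes three lemmas. The first reduces the problem to finding one suitable nonbasic pattern.

**LEMMA 2:** *Let $B$ be strictly optimal. Let $a$ be a nonbasic pattern whose reduced cost is less than $1$ and less than that of every other nonbasic pattern. For each $z\in\mathbb N^m$, the only optimal plan for $b=a+Bz$ consists of one copy of $a$ and $z_i$ copies of each $p_i$.*

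**Proof:** The reduced costs in a plan with $\nu$ rolls sum to $\nu-\pi b$. For the stated plan this sum is $1-\pi a<1$, so the plan is optimal. Every optimal plan has the same sum. It therefore contains exactly one nonbasic roll, which is $a$. The remaining multiplicities are determined because $B$ is nonsingular. ∎

The second lemma supplies the auxiliary instance. Encoding a system of constraints in one knapsack constraint is a familiar device; see [8] for its use in bin packing. Lengths $L/A_c$ with coprime $A_c$ are used in [6]. Here we also need to prescribe which patterns have waste $0$ and which have waste $1$, and to control the patterns of larger waste.

**LEMMA 3:** *For all $r\ge1$ and $d\ge2$ there is a constant $\kappa_0$ with the following property. Let*

$$S=\{x\in\mathbb N^d:Ux\le u\},\qquad U\in\mathbb Z^{r\times d},\ u\in\mathbb Z^r,$$

*be finite and nonempty, with $x_1,x_2\in\{0,1\}$ for all $x\in S$. Let the integer $H\ge2$ bound the absolute values of the entries of $U$, of $u$, and of the points of $S$. Then there is an instance with roll length $L_0\le H^{\kappa_0}$ that has $d$ "main" lengths, each at most $L_0/4$, one "long" length and $r+4$ "filler" lengths, such that:*

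*(i) Each filler length divides $L_0$, and so gives a "pure" pattern with waste $0$.*

*(ii) For each $x\in S$ there is a pattern $\hat x$ with waste $x_1x_2$, consisting of the main pieces $x$, one long piece, and fillers. These patterns and the pure ones are the only patterns with waste at most $1$.*

*(iii) A pattern with waste $\omega\ge2$ has fewer than $\omega$ main pieces.*

**Proof:** Let $C=r+4$. Choose distinct positive integers $\sigma_1,\dots,\sigma_C$ such that the difference of any two divides both. Sets of this kind are known from Heath-Brown [9]. They exist by induction: if $\Sigma$ is one and $\Lambda$ is the product of its elements, then $\{\Lambda\}\cup(\Lambda+\Sigma)$ is a larger one.

The numbers

$$y_c=\prod_{c'\ne c}\frac{\sigma_c}{\sigma_c-\sigma_{c'}}$$

are nonzero integers, and their signs alternate when the $\sigma_c$ are sorted. Number them so that $y_1,y_2>0>y_3$. Put

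$$\sigma=\max_c\sigma_c,\qquad Y=\max_c|y_c|,\qquad K=4Y,\qquad J=2\sigma(C+2)KH.$$

Define a $C\times d$ matrix $\Psi$ and a vector $h$ by the following table.

| row $c$ | $(\Psi x)_c$ | $h_c$ |
|---|---|---|
| $1$ | $-y_1x_1$ | $0$ |
| $2$ | $-y_2x_2$ | $0$ |
| $3$ | $-y_3(x_1+x_2)$ | $-y_3$ |
| $4$ | $J\sum_j jx_j$ | $Jd^2H+Y$ |
| $4+i$, for $1\le i\le r$ | $K(Ux)_i$ | $Ku_i+Y$ |

All entries of $\Psi$ and $h$ have absolute value at most $h_4$. The entries of $\Psi$ outside row 4 have absolute value at most $KH$.

*The lengths.* Set

$$N=4Ch_4,\qquad A_c=\sigma_cN+1,\qquad L_0=\prod_cA_c,\qquad f_c=L_0/A_c.$$

Since $N$ is at most a constant times $H^2$, we have $L_0\le H^{\kappa_0}$ for a suitable $\kappa_0$. Moreover

$$\sum_cy_cf_c=1.\tag{3}$$

Indeed, the left side is a polynomial in $N$ of degree less than $C$, and it equals $1$ at each of the $C$ points $N=-1/\sigma_c$.

The filler lengths are the $f_c$, which gives (i). The main lengths and the long length are

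$$\ell_j=\sum_c\Psi_{cj}f_c\quad(1\le j\le d),\qquad \ell_0=L_0-\sum_ch_cf_c.$$

From $L_0/(2\sigma N)\le f_c\le L_0/N$ we obtain

$$2KHL_0/N\le\ell_j\le L_0/4,\qquad \ell_0\ge3L_0/4.\tag{4}$$

The filler lengths are distinct. To separate the other lengths, multiply each length by $y_4$ and reduce modulo $A_4$. By (3), a filler gives $0$ or $1$, the length $\ell_j$ gives $Jj$, and $\ell_0$ gives $-h_4$. Since $A_4>2h_4$, all lengths are distinct.

*The patterns.* Consider a pattern with main pieces $x$, with $\mu$ long pieces, with fillers $z$, and with waste $\omega$. Write $|x|=\sum_jx_j$. By (4), $\mu\le1$ and $|x|\le N/(2KH)$. If $\omega>N/(2K)$, then $\omega\ge2$ and $|x|<\omega$, as required. Assume from now on that $\omega\le N/(2K)$.

By (3),

$$\sum_c(\Psi x+z-\mu h+\omega y)_c\,f_c=(1-\mu)L_0.$$

Modulo $A_c$, the number $f_c$ is invertible and the other filler lengths vanish. Hence there are integers $k_c$ with

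$$(\Psi x+z-\mu h+\omega y)_c=A_ck_c,\qquad\sum_ck_c=1-\mu.\tag{5}$$

We have $(\Psi x)_c\ge-N/2$, $|h_c|\le N/4$ and $\omega|y_c|\le N/8$. So $A_ck_c>-N$, and every $k_c$ is nonnegative. There are three cases.

*Case $\mu=1$.* All $k_c$ vanish, so $z=h-\Psi x-\omega y$. Nonnegativity of $z_1,z_2,z_3$ reads

$$\omega\le x_1,\qquad\omega\le x_2,\qquad x_1+x_2\le1+\omega.$$

Thus $\omega\le1$ and $\omega=x_1x_2$. Since $0\le Y-\omega y_c<K$, the condition $z_{4+i}\ge0$ is equivalent to $(Ux)_i\le u_i$. Hence $x\in S$. Conversely, if $x\in S$ and $\omega=x_1x_2$, then $z=h-\Psi x-\omega y$ is nonnegative and defines a pattern $\hat x$ with waste $\omega$. As $S$ is nonempty, this also shows that $\ell_0\le L_0$.

*Case $\mu=0$ and $k_4=1$.* Rows 1, 2 and 3 of (5) give $2\omega\le x_1+x_2\le\omega$, so $\omega=0$. The rows $4+i$ then give $Ux\le0$. Since $S$ is finite and nonempty, $x=0$. The pattern is pure.

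*Case $\mu=0$ and $k_c=1$ for some $c\ne4$.* Row 4 gives $J|x|\le\omega Y$, so $|x|\le\omega/4$. This proves (iii) if $\omega\ge2$. If $\omega\le1$, it gives $x=0$. One of the rows 1 and 2 differs from $c$, and that row forces $\omega=0$. Again the pattern is pure. ∎

The third lemma splits the main lengths into clusters. The number of clusters stays bounded, and so the roll length grows only linearly with the number of lengths.

**LEMMA 4:** *There is an absolute integer constant $\kappa\ge2$ with the following property. For all integers $g\ge2$ and $s\ge5$, some instance with at most $2s+\kappa$ lengths and roll length at most $sg^\kappa$ has a basis $B$ and a pattern $a$ that satisfy the hypotheses of Lemma 2, with a component of $B^{-1}a$ at least $g^s/2$.*

**Proof:** *Items.* Let $n=s+3$. The main items are

$$\alpha,\ \beta,\qquad X_0,\dots,X_n,\qquad M_0,\dots,M_{s+1}.$$

We call the $M_j$ *markers*, and we identify each item with its unit vector. For $0\le j\le s$ let

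$$D_j=X_{j+3}-3X_{j+2}+3X_{j+1}-X_j,$$

and define

$$v_0=D_0,\qquad v_j=D_j-gD_{j-1}\quad(1\le j\le s),\qquad v_{s+1}=-X_{n-2}+2X_{n-1}-X_n.$$

For $1\le j\le s$, the coefficients of $v_j$ on $X_{j-1},\dots,X_{j+3}$ are

$$g,\quad-3g-1,\quad3g+3,\quad-g-3,\quad1.$$

Every $v_j$ has a coefficient $\pm1$ and involves only items $X_i$ with $|i-(j+1)|\le2$. Write $v_j=v_j^+-v_j^-$ for its positive and negative parts, and put

$$P_j=M_j+v_j^+,\qquad Q_j=M_j+v_j^-\qquad(0\le j\le s+1).$$

Let $\mathcal V$ consist of all $P_j$ and $Q_j$ together with the six vectors

$$0,\quad\alpha,\quad\beta,\quad X_0,\quad\alpha+\beta+X_{n-1},\quad\alpha+\beta+X_n.\tag{6}$$

*Clusters.* Group the $X_i$ by $i$ modulo 5, and group $M_1,\dots,M_s$ by index modulo 5. Each of $\alpha,\beta,M_0,M_{s+1}$ forms a cluster by itself. This makes 14 clusters, of which we list $\alpha$ and $\beta$ first. Counting pieces by cluster maps $\mathcal V$ onto a set $S$ of 20 points in $\mathbb N^{14}$: six from (6), and two for each of the seven marker clusters.

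The only integer points of $\operatorname{conv}S$ are those of $S$. To see this, note that the marker coordinates are nonnegative and sum to at most $1$. An integer point with no marker lies in the convex hull of six $0/1$ vectors, so it is one of them. An integer point with a marker lies on the segment joining the images of some $P_j$ and $Q_j$. The items in $v_j$ belong to different clusters, so the endpoints differ by $1$ in some coordinate. The segment therefore has no other integer point.

The points of $S$ have entries at most $3g+3$. By Cramer's rule, $\operatorname{conv}S$ is described by an absolutely bounded number of inequalities whose integer coefficients are bounded by a fixed power of $g$. Lemma 3 now gives a *coarse instance* with a bounded number of lengths and with $L_0$ at most a fixed power of $g$. Our instance has the main items above, the long item and the fillers. For each item $e$, let $\ell(e)$ be its coarse length, which for a main item is the length of its cluster.

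*Lengths.* Define linear forms $o$ and $\varphi$ on the items by

$$o(X_i)=i,\qquad\varphi(X_i)=i(2n-1-i),\qquad o(M_j)=-o(v_j^+),\qquad\varphi(M_j)=-\varphi(v_j^+),$$

with value zero on all other items. Third differences annihilate quadratics, and second differences annihilate linear functions. Hence both forms vanish on every $P_j$ and $Q_j$, with the single exception

$$\varphi(Q_{s+1})=-2.\tag{7}$$

Every item has $|o(e)|\le W$, where $W=(4g+4)n$. Put

$$R=(L_0+2)W,\qquad L=RL_0,\qquad w(e)=R\,\ell(e)+o(e).$$

These lengths are positive and at most $L$. They are distinct, because $R>2W$ and $o$ is injective on each cluster. The number of lengths is $2s$ plus a bounded number, and $L$ is at most $s$ times a fixed power of $g$. This fixes $\kappa$.

Every pattern $x$ of this instance maps to a pattern of the coarse instance. For if $\ell(x)\ge L_0+1$, then, since $x$ has at most $\ell(x)$ pieces,

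$$w(x)\ge\ell(x)(R-W)\ge(L_0+1)^2W>L.$$

Write $\omega(x)=L_0-\ell(x)$ for the coarse waste. A vector with $\omega(x)=0$ fits on a roll exactly when $o(x)\le0$.

For $q\in\mathcal V$, let $\hat q$ be $q$ together with the long piece and the fillers that Lemma 3 assigns to its image in $S$. The last two vectors in (6) give $\omega(\hat q)=1$ and $o(\hat q)\le n<R$. All other vectors of $\mathcal V$ give $\omega(\hat q)=o(\hat q)=0$. So every $\hat q$ is a pattern.

*The basis.* Let $a=\hat Q_{s+1}$. Let $B$ consist of the pure filler patterns and all $\hat q$ other than $a$. Apart from the fillers and their pure patterns there are $2s+9$ items and $2s+9$ columns, so $B$ is square.

Suppose a linear form vanishes on all columns of $B$. It vanishes on the fillers, and then by (6) on the long item and on $\alpha,\beta,X_0,X_{n-1},X_n$. It vanishes on $v_0,\dots,v_s$, and so on every $D_j$. Its value at $X_i$ is thus a polynomial in $i$ of degree at most two with three roots, and must be zero. Finally, the columns $\hat P_j$ show that it vanishes on the markers. Hence $B$ is nonsingular.

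*Reduced costs.* Put $E=n(n-1)$. Then

$$\varphi(X_i)=E-(n-i)(n-1-i)\in[0,E],$$

and consequently $\varphi(M_j)\le0$. Define

$$\pi=\frac{E\ell+\varphi}{EL_0},\qquad\rho(x)=EL_0(1-\pi x)=E\,\omega(x)-\varphi(x).$$

The function $\rho$ vanishes on the columns of $B$, so $\pi$ is the price vector of $B$. By (7), $\rho(a)=2<EL_0$. We claim that every other pattern $x$ has $\rho(x)\ge5$. By Lemma 3 there are four possibilities.

1. *$\omega(x)\ge2$.* Then $x$ has at most $\omega(x)-1$ main pieces, so $\rho(x)\ge E\ge5$.

2. *$\omega(x)=1$.* The main part of $x$ is $\alpha+\beta+X_i$, where $i\equiv n-1$ or $i\equiv n$ modulo 5. Here $\rho(x)=(n-i)(n-1-i)$. Either $x$ is a column of $B$, or $i\le n-5$ and $\rho(x)\ge20$.

3. *$\omega(x)=0$ and $x$ has no marker.* Then $x$ is pure, or its main part is $0$, $\alpha$, $\beta$ or a single $X_i$. In the last event $o(x)\le0$ forces $i=0$. So $x$ is a column of $B$.

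4. *$\omega(x)=0$ and $x$ contains a marker $M_j$.* Then $x$ has the same coarse image as $\hat q$, where $q=P_j$ or $q=Q_j$. Pair the pieces $X_i$ of $q$ with the pieces $X_{i'}$ of $x$ so that $i'\equiv i$ modulo 5. Since $o(x)\le0=o(q)$, we have $\sum i'\le\sum i$. Put $\lambda=j+1\le n-1$. Expanding $\varphi$ about $\lambda$ gives
$$\rho(x)-\rho(\hat q)=\sum\big[(i'-\lambda)^2-(i-\lambda)^2\big]+(2n-1-2\lambda)\Big(\sum i-\sum i'\Big).$$
The last term is nonnegative. We have $|i-\lambda|\le2$, whereas $i'\ne i$ implies $|i'-\lambda|\ge3$. Thus either $x=\hat q$ or $\rho(x)\ge5$.

This proves the claim, so $B$ and $a$ satisfy the hypotheses of Lemma 2.

*The large component.* Let $\theta$ be the row of $B^{-1}$ that belongs to $\hat P_0$. As before, $\theta$ vanishes on the fillers, on the long item, and on $\alpha,\beta,X_0,X_{n-1},X_n$. Also $\theta(v_0)=1$ and $\theta(v_j)=0$ for $1\le j\le s$. Therefore $\theta(D_j)=g^j$.

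Let $\delta_i=\theta(X_i-2X_{i+1}+X_{i+2})$ for $0\le i\le n-2$. Then $\delta_{j+1}-\delta_j=g^j$, so

$$\delta_i\le\delta_{n-2}-g^s\qquad(0\le i\le n-3).$$

The identity

$$\sum_{i=0}^{n-2}(i+1)(X_i-2X_{i+1}+X_{i+2})=X_0-nX_{n-1}+(n-1)X_n$$

now gives

$$0=\sum_{i=0}^{n-2}(i+1)\delta_i\le\binom n2\delta_{n-2}-\binom{n-1}2g^s.$$

Since $a-\hat P_{s+1}$ equals $-v_{s+1}$ up to fillers,

$$\theta(a)=\delta_{n-2}\ge\frac{n-2}{n}\,g^s\ge\frac{g^s}{2}.\qquad∎$$

**Proof of Theorem 2:** *Upper bound.* Consider an instance with at most $m$ lengths and roll length at most $L$. The lengths are distinct positive integers and $m\le L$, so

$$V:=\prod_i\frac L{w_i}\le\frac{L^m}{m!}\le\Big(\frac{eL}m\Big)^m.$$

There are at most $\prod_i(1+L/w_i)\le2^mV$ patterns. If row $i$ of the pattern matrix is multiplied by $w_i/L$, every column has $\ell_1$-norm at most $1$. So every subdeterminant of the original matrix has absolute value at most $V$. By Lemma 1, some optimal plan uses $p_i$ whenever $b\in K_B$ and $\bar b_i>2^mV^2$. Hence

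$$\tau^{**}(m,L)\le(2e^2)^m(L/m)^{2m}+1\le16^m(L/m)^{2m}\le(2L/m)^{4m}.$$

*Lower bound for large $m$.* Let $m_0=5\cdot2^\kappa$, and suppose $m\ge m_0$. Put

$$s=\lfloor m/2^\kappa\rfloor,\qquad g=\lfloor(L/s)^{1/\kappa}\rfloor.$$

Then $s\ge5$, $2s+\kappa\le m$ and $sg^\kappa\le L$. Also

$$g\ge\lfloor2(L/m)^{1/\kappa}\rfloor\ge\max\{2,(L/m)^{1/\kappa}\},$$

so $g^{\kappa+1}\ge2L/m$.

Take $B$ and $a$ from Lemma 4, and let $i$ index the large component of $B^{-1}a$. Let $b=a+Bz$, where $z_i=0$ and all other components of $z$ are sufficiently large. Then every component of $\bar b$ is at least $g^s/2\ge g^{s-1}$. By Lemma 2, the optimal plan for $b$ is unique and does not use $p_i$. Since $s-1\ge m/2^{\kappa+1}$,

$$t^*(B)>g^{s-1}\ge(2L/m)^{c_1m},\qquad c_1=\frac1{(\kappa+1)2^{\kappa+1}}.$$

*Lower bound for $3\le m<m_0$.* Apply Theorem 1 with $T=\lfloor(L/1561)^{1/3}\rfloor\ge1$. Its basis has $t^*\ge T+1$. Since

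$$(T+1)^{14}\ge2^{11}(T+1)^3\ge L,$$

we obtain $t^*\ge L^{1/14}\ge(2L/m)^{m/(14m_0)}$.

The theorem follows with $c=\min\{c_1,\,1/(14m_0)\}$. ∎

## THE GROUP PROBLEM AND COLUMN GENERATION

The examples also limit the range in which Gomory's group problem is exact. That problem is (1) with the sign conditions on the basic variables removed. Write $F_B(b)$ for its optimal value. It is an integer with $\pi b\le F_B(b)\le F(b)$, and it satisfies $F_B(b-p_i)=F_B(b)-1$.

Let $b$ be a demand constructed in either theorem, and let $p_i$ be a basic pattern that its optimal plan omits. In both constructions $F(b)=\lceil\pi b\rceil$, so $F_B(b)=F(b)$. Since (2) fails and $F$ is nondecreasing,

$$F(b-p_i)=F(b)=F_B(b-p_i)+1.$$

Thus, in the range of Theorem 2, the group problem can be wrong at a demand whose basic variables are all at least $(2L/m)^{cm}-2$. In the instances of Lemma 4 it remains wrong however far the basic variables other than the $i$th are increased.

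A common way to finish a column generation procedure is to fix most of the LP rolls and solve the remaining demand exactly. Theorem 2 gives the order of the number of copies of each basic pattern that must be left unfixed if optimality is to be guaranteed. By Theorem 1, no margin depending only on $m$ suffices once $m\ge3$, even if only one roll is fixed and its pattern is chosen from the basis in the best possible way.

These are statements about exact optimality. Fixing one copy of an omitted pattern in our examples costs one roll. The statements also concern only methods that commit to LP patterns: by other means, (1) is solvable in polynomial time for fixed $m$ [10] and is fixed-parameter tractable in $m$ [11].

Our constant $c$ is very small, and the best exponent is not determined here even for $m=3$, where Theorem 1 gives growth at least of order $L^{1/3}$. We also leave open whether all basic patterns can fail at once, as they do in Theorem 1, at multiplicities as large as those of Theorem 2.
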